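# Multiparty Reach and Frequency Histogram under DDH: Private against Malicious Coalitions, with Optimal Leading-Order Communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several publishers each hold a multiset of users. They want the reach $n$ (the number of distinct users) and the number of users seen $1,2,\dots,F{+}$ times in total. Ghazi et al. (PoPETs 2022) gave an $(\epsilon,\delta)$-differentially private protocol for honest-but-curious parties, whose communication grows with $1/\epsilon$. Assuming DDH, with $\epsilon\le1$ and all parameters polynomial in the security parameter $\lambda$, we give a protocol with two exchanges per publisher. It is computationally differentially private with $\delta=0$ against a malicious coalition of any publishers and all but one of the $w+1$ computing nodes. When all parties follow the protocol and $n$ is below a public bound, the histogram has expected $\ell_1$ error $\alpha n+O(F/\epsilon)$. Each publisher communicates $O(F\log F/\alpha^2)+(F/\alpha+w)\lambda^{O(1)}$ bits, a bound that involves neither $\epsilon$ nor the number of publishers. We also prove that, for small $\alpha$ and large audiences, $\Omega(F\log F/\alpha^2)$ bits per publisher are necessary, even with no privacy and unlimited interaction. The results are asymptotic, and the protocol has not been implemented.

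**Keywords:** reach, frequency histogram, differential privacy, private information retrieval, communication complexity

## 1 Introduction

An advertiser who runs a campaign with $p$ publishers wants two summaries of its audience. The *reach* $n$ counts the users who saw the campaign. The *frequency histogram* $\phi=(\phi_1,\dots,\phi_F)$ counts those who saw it once, twice, and so on, with a last bucket for $F$ or more exposures. The publishers will not pool their logs, so they delegate the computation to $w$ workers and an aggregator, together called *nodes*. Everything that a coalition sees should satisfy differential privacy (DP).

Ghazi et al. [13] solve this problem with the LiquidLegions sketch and a protocol based on the Decisional Diffie–Hellman (DDH) assumption. Their Theorem 4 gives $(\epsilon,\delta)$-computational DP against honest-but-curious coalitions. Their noise is added to counts of sketch registers, so a larger audience does not reduce its relative effect. By their accuracy analysis, estimating a near-uniform histogram to $\ell_1$ error $\alpha n$ takes on the order of
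$$a\left(\frac F{\alpha^2}+\frac F{\alpha\epsilon}\right)$$
registers, where the decay rate $a$ grows logarithmically with the largest audience. Each non-empty register costs three ciphertexts, and each publisher adds about $p\log(1/\delta)/\epsilon$ dummy registers. The terms in $1/\epsilon$ matter when one privacy budget is divided among many reports.

They ask whether interaction with the publishers can improve this trade-off, and whether malicious publishers can be handled. We answer the first question and the privacy part of the second.

**Theorem 1.** *Assume DDH. Let $F\ge2$ and $\alpha,\epsilon\in(0,1]$, and let $p,w,F,N,1/\alpha,1/\epsilon$ be at most polynomial in $\lambda$. There is a protocol, with two exchanges between each publisher and the nodes, that has the following properties.*

1. *It is $(\epsilon,0)$-computational DP against a malicious coalition of any publishers and all but one node.*
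2. *It is secure against the same coalitions in the honest-but-curious model.*
3. *If all parties follow it, then on every fixed input with $n\le N$,*
$$\mathbb E|\hat n-n|\le \frac{\alpha n}{\sqrt F}+O\!\left(\frac1\epsilon\right),\qquad \mathbb E\|\hat\phi-\phi\|_1\le\alpha n+O\!\left(\frac F\epsilon\right).$$
4. *Each publisher sends and receives $O(F\log F/\alpha^2)+(F/\alpha+w)\lambda^{O(1)}$ bits. The total time and communication of the nodes are $p\,(F/\alpha^2)\,(w\lambda)^{O(1)}$.*

For small $\alpha$, the additive errors are those that a trusted curator must incur (Section 8). The leading term in the communication is also necessary.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for $p,F\ge2$, $\alpha\le c$ and $N\ge F/\alpha^2$. Suppose that a protocol gives the aggregator an estimate with $\mathbb E\|\hat\phi-\phi\|_1\le\alpha N$ on every input of reach at most $N$. Then every publisher sends and receives $\Omega(F\log F/\alpha^2)$ bits in the worst case. The protocol may use shared randomness and any number of rounds, and it need not be private or secure.*

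These gains have costs. Publishers do cryptographic work on tables whose size can be of order $N$, and the nodes use generic secure computation. For moderate $\alpha$ and $\epsilon$, the term $(F/\alpha)\lambda^{O(1)}$ can exceed the communication in [13]. Malicious parties can also abort the protocol or distort its output.

### 1.1 Technical Overview

A sketch is essentially a sample of the users. A secret sample amplifies privacy, so a mechanism that uses one needs less noise. In the distributed setting, however, the publishers must evaluate the hash function that defines the sample, and a single colluding publisher reveals it.

We keep the hash function public and hide which part of the hash table is read. Each publisher builds a table with somewhat more registers than there are users. The nodes fetch a few secret rows by private information retrieval (PIR).

One secret row would not suffice. An adversary who knows the other users could identify the row from the output, and the amplification would vanish. We therefore use about $F/\alpha$ independent rows of about $1/\alpha$ registers each. These rows are short enough for the noise to hide any one of them, and long enough to amortize the cost of PIR when $\alpha$ is small.

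The rows are fetched with independent keys. A malicious publisher therefore cannot use its answers for other rows to signal the choice of a given row, and its answer for that row is hidden by the noise. As a result, publishers need not prove that they behave correctly.

Registers hold only a capped count of $O(\log F)$ bits. We undo collisions by taking the logarithm of a generating function. A first phase chooses the table size, with privacy costs that form a geometric series.

### 1.2 Related Work and Alternatives

**Protocols for reach and frequency.** The closest work is [13]. Choi et al. [7], Hu et al. [17] and Wang et al. [26] give protocols for reach alone. The DP-DICE protocol of [26] tolerates malicious computing parties but assumes that data holders follow the protocol. Like [13], it adds noise at the scale of the sketch.

**Secret samples.** Cardinality sketches can be private by themselves when their hash function is secret [7, 9, 25]. Wang et al. [26] point out that this fails against data holders, who know the function. Amplification by sampling goes back to [22], and its failure for cluster sampling is studied in [3]. PREAMBLE [1] amplifies privacy by choosing one block from each group, in a setting where each client knows its own sample.

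**PIR and homomorphic encryption.** Sampling through PIR is a known tool for private approximation [18, 19]. The limits on signalling between independent PIR queries were studied in [12]. Threshold fully homomorphic encryption would let honest-but-curious publishers evaluate a sketch under an encrypted hash key, which also keeps the sample secret. It is not known from DDH, and a malicious publisher could copy the hidden key into its sketch unless forced to prove correctness.

**Non-private sketches.** Datar and Muthukrishnan [8] estimate the histogram by sampling. Chen, Indyk and Woodruff [6] allow collisions and invert them, obtaining optimal space for constant $F$, and they ask about growing $F$. Our registers follow their idea. The logarithmic inversion is known as decompounding [2], the reach estimator is linear counting [27], and starting from a rough estimate follows [21].

**Lower bounds.** The Gap-Hamming bound [5] gives $\Omega(1/\alpha^2)$. We follow the method of Hadar et al. [15], which uses the symmetric strong data processing inequality of [23]. The additional ingredient is Lemma 4, which gains a factor $\log F$ for pseudorandom sources.

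### 1.3 Organization

Section 2 fixes the model. Sections 3 and 4 present the sketch and the protocol. Sections 5–7 treat security, privacy and efficiency, and Section 8 treats optimality. Theorem 1 follows from Theorems 3–6. The longer proofs are in the appendices.

## 2 Preliminaries

Publisher $j$ holds a count $x_j(u)\ge0$ for each user $u$. Let $f_u=\sum_jx_j(u)$ and $n=\#\{u:f_u>0\}$. Put $\phi_f=\#\{u:f_u=f\}$ for $1\le f<F$, and $\phi_F=\#\{u:f_u\ge F\}$. The public bound $N$ on the reach is needed for accuracy but not for privacy.

Inputs have size polynomial in $\lambda$. The exponents in $\lambda^{O(1)}$ and $(w\lambda)^{O(1)}$ are absolute constants. Parties have private authenticated channels, and the nodes have a broadcast channel. As usual, views do not include running times, and DDH is assumed against non-uniform adversaries.

Two inputs of the honest publishers are *neighboring* if they differ only in the counts of one user, at any number of publishers.

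**Definition 1** (Computational DP, after [24]). *A protocol is $(\epsilon,0)$-computational DP against a coalition if, for every polynomial-time adversary $\mathcal A$ that statically controls the coalition and sees the output, and all neighboring inputs $\mathbf X,\mathbf X'$,*
$$\Pr[\mathcal A\text{ accepts on }\mathbf X]\le e^\epsilon\Pr[\mathcal A\text{ accepts on }\mathbf X']+\mathrm{negl}(\lambda).$$
*The adversary may deviate arbitrarily from the protocol.*

The discrete Laplace distribution $\mathrm{DLap}(t)$ gives an integer $k$ probability proportional to $e^{-|k|/t}$. It is symmetric, has variance at most $2t^2$, and satisfies $\Pr[Z\ge k]\le e^{-k/t}$ for $k\ge0$. Shifting a vector of independent such variables by an integer vector $v$ changes every probability by a factor of at most $e^{\|v\|_1/t}$.

## 3 Row-Sampled Counting Sketch

**Basic Sketch Operations.** A table has $G$ *groups*, each group has $B$ *rows*, and each row has $s$ *registers*. A public hash function $h$ maps users to the $L=GBs$ registers. In the table of publisher $j$, a register holds the sum of $x_j(u)$ over the users mapped to it, capped at $F$. Registers are *merged* by adding their values and capping at $F$.

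**Algorithm 1** $\mathrm{Probe}(G,B,s,t)$.

1. Draw a fresh hash function $h$ and form the publishers' tables.
2. For each group $g$, independently select a secret uniform row $b_g\in[B]$.
3. Merge the selected rows across publishers. For $0\le f<F$, let $S_f$ be the number of the $Gs$ merged registers that have value $f$.
4. Release $h$ and $\tilde S=S+Z$, where $Z_0,\dots,Z_{F-1}$ are independent $\mathrm{DLap}(t)$ variables.

**Estimation Using the Sketch.** Let $\mathcal R=\mathbb R[z]/(z^F)$. We identify its elements with their coefficient vectors, indexed by $0,\dots,F-1$. For $x\in\mathcal R$ with $\|x\|_1<1$, define $\log(1+x)=\sum_{k\ge1}(-1)^{k-1}x^k/k$. Let $\mathcal K=\{x\in\mathcal R:\|x\|_1\le1/2\}$.

**Algorithm 2** Estimation with an integer parameter $s\ge1$, and $m=Fs^2$.

*Sizing phase.*

1. For $i\ge0$, let $G_i=32(i+1)$, $B_i=2^i\lceil8/\epsilon\rceil$ and $L_i=G_iB_i$. Let $J$ be the least index with $L_J\ge N$.
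2. Run $\mathrm{Probe}(G_i,B_i,1,4)$ for $i=0,\dots,J$ in parallel. Call level $i$ *crowded* if its output has $\tilde S_0<G_i/2$.
3. Set $\tilde n=24L_{i^*}$, where $i^*$ is the largest crowded level, or $0$ if there is none.

*Estimation phase.*

4. Set $B=\lceil8\tilde n/m\rceil$ and $L=mB$. Set $t=16/\epsilon$ if $B=1$, and $t=\max\{4s,16/(\epsilon B)\}$ otherwise.
5. Run $\mathrm{Probe}(Fs,B,s,t)$ and let $\hat P=\tilde S/m\in\mathcal R$.
6. Output $\hat n=-L\ln\pi$, where $\pi$ is $\hat P_0$ clipped to $[1/2,1]$.
7. Let $\hat x$ be the Euclidean projection of $\hat P-1$ onto $\mathcal K$. For $1\le f<F$, output as $\hat\phi_f$ the coefficient of $z^f$ in $L\log(1+\hat x)$. Output $\hat\phi_F=\hat n-\sum_{1\le f<F}\hat\phi_f$.

**Theorem 3.** *With uniformly random hash functions, on every fixed input with $n\le N$,*
$$\mathbb E|\hat n-n|=O\!\left(\frac n{\sqrt m}+\frac1\epsilon\right),\qquad 
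\mathbb E\Big(\sum_{1\le f<F}(\hat\phi_f-\phi_f)^2\Big)^{1/2}=O\!\left(\frac n{\sqrt m}+\frac{\sqrt F}\epsilon\right),$$
$$\mathbb E\|\hat\phi-\phi\|_1=O\!\left(n\sqrt{F/m}+F/\epsilon\right).$$

The proof is in Appendix B. Taking $s=\lceil c_0/\alpha\rceil$ for a large constant $c_0$ gives the bounds in part 3 of Theorem 1. To estimate the fractions $\phi/n$, normalize the positive part of $\hat\phi$. The resulting $\ell_1$ error is at most $2\|\hat\phi-\phi\|_1/n$.

In the protocol, $h$ is a pseudorandom function whose key is published. This changes the expected errors negligibly, because the input is fixed in advance, the errors are polynomially bounded, and the algorithms use $h$ only as an oracle. Privacy will hold for every choice of $h$.

## 4 MPC Protocol

### 4.1 Basic Primitives

DDH provides pseudorandom functions and the first three tools below. The fourth is unconditional.

**PIR [10].** There is a two-message PIR scheme for databases of $B\le\mathrm{poly}(\lambda)$ rows of $\ell$ bits, with these properties.

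- The client generates a query and a decoding key with a circuit of size $\lambda^{O(1)}$. Queries for different rows are computationally indistinguishable.
- The answer is computed in polynomial time and has $2\ell+\lambda^{O(1)}$ bits.
- Decoding uses a circuit of size $\ell\lambda^{O(1)}$. For every fixed database, it returns the requested row except with negligible probability.

This is the rate-1 block PIR of [10]. We cut rows into blocks of a fixed length $\lambda^{O(1)}$ at which the rate is at least $1/2$, and answer the same query for each block.

**Secure computation [14, 20].** The nodes can evaluate any randomized reactive functionality, given by circuits of total size $\Sigma$, at cost $\Sigma\,(w\lambda)^{O(1)}$. The evaluation is secure against $w$ honest-but-curious nodes, and secure with abort against $w$ malicious nodes. It composes sequentially [4].

**Encryption.** ElGamal encryption of a stream-cipher key gives a semantically secure public-key scheme. Ciphertexts are $\lambda^{O(1)}$ bits longer than plaintexts, and decryption costs $\lambda^{O(1)}$ gates per bit.

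**Fingerprints.** Regard a string $y$ as a polynomial over $\mathrm{GF}(2^\lambda)$. A fingerprint of $y$ is $(k,y(k))$ for a fresh random $k$. A party that does not see $k$ can produce a different matching string of the same length with probability at most $|y|2^{-\lambda}$.

### 4.2 Protocol Description

The nodes securely evaluate a functionality $\mathcal F$. Each of the two phases of Algorithm 2 is carried out by the following four steps. Messages are padded to lengths that depend only on the public parameters.

1. ***Query.*** For each probe, $\mathcal F$ draws a hash key. For each group of each probe, it draws $b_g$ and an independent PIR query for row $b_g$. It also draws a fresh encryption key pair for each publisher. It gives all nodes the probe parameters, hash keys, queries and public keys, and stores the rest.
2. ***Delivery.*** One worker sends publisher $j$ the parameters, hash keys and queries, together with the public key for $j$. Every node privately sends $j$ a fingerprint of this message. The publisher stops unless all fingerprints match.
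3. ***Answer.*** The publisher answers each query, using the $B$ rows of the corresponding group as its database. It encrypts the answers under its assigned key, sends the ciphertext to the worker, and privately sends every node a fingerprint of it. The worker broadcasts the ciphertext to the nodes. A node aborts if a message is missing or a fingerprint does not match.
4. ***Release.*** Every node inputs the $p$ ciphertexts, and $\mathcal F$ aborts if these inputs disagree. Otherwise it decrypts them and decodes each answer, using only the decoding key of that answer's group. It completes the probes and gives the vectors $\tilde S$ to all nodes.

In step 4, an answer that does not decode to $s$ values in $\{0,\dots,F\}$ is replaced by a row of zeros for that group. A ciphertext that does not decrypt is replaced by zeros throughout. Neither event causes an abort, since an abort could reveal a selected row.

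The remaining steps of Algorithm 2 are public post-processing.

## 5 Security Property

Let $\mathcal M$ be the ideal mechanism that runs Algorithm 2 and outputs the hash keys and noisy histograms of all its probes.

**Theorem 4.** *Under DDH, the protocol securely computes $\mathcal M$ against any honest-but-curious coalition that omits at least one node. That is, the coalition's view can be simulated, jointly with the output, from its inputs and the output of $\mathcal M$.*

The proof is in Appendix D.

## 6 Privacy Guarantee

**Theorem 5.** *Under DDH, the protocol is $(\epsilon,0)$-computational DP against any malicious coalition that omits at least one node.*

Appendix A shows that a probe costs at most $8/(tB)$ in privacy, whatever the corrupted parties do. The sizing phase then costs at most
$$\sum_{i\ge0}\frac{8}{4B_i}\le\frac\epsilon2,\tag{1}$$
and the estimation phase costs at most $\epsilon/2$ because $tB\ge16/\epsilon$.

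## 7 Efficiency

**Theorem 6.** *Each publisher sends and receives at most*
$$2m\lceil\log_2(F+1)\rceil+(\sqrt{mF}+w)\lambda^{O(1)}$$
*bits. The total time and communication of the nodes are $pm\,(w\lambda)^{O(1)}$.*

*Proof.* The last probe has $Fs=\sqrt{mF}$ queries, each for a row of $s\lceil\log_2(F+1)\rceil$ bits. The sizing phase has $\sum_{i\le J}G_i=O(\log^2N)$ queries, each for one register. Fingerprints add $O(w\lambda)$ bits. This gives the first bound.

Inside $\mathcal F$, generating queries, decrypting, decoding and merging take $pm\lambda^{O(1)}$ gates. To form a histogram, append one marker for each value, apply a sorting network, and tag the entries with their positions. A second sort extracts the markers, and the gaps between their positions are the counts. This takes $m\lambda^{O(1)}$ gates over all probes.

A discrete Laplace variable is a difference of two geometric variables, whose binary digits are independent [11]. It can therefore be sampled, up to negligible statistical distance, with $\lambda^{O(1)}$ gates. The circuits of $\mathcal F$ thus have total size $pm\lambda^{O(1)}$. ∎

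## 8 Optimality

**Communication.** Theorem 2 is proved in Appendix C. Suppose that $p\ge2$ and $N\ge F/\alpha^2+F/(\alpha\epsilon)$. Then the guarantee in Theorem 1 implies error $O(\alpha N)$, so Theorem 2 applies for small $\alpha$.

Suppose also that $w\le F/\alpha$ and $\alpha\le\lambda^{-c_1}$, for a sufficiently large absolute constant $c_1$. Then our protocol uses $O(F\log F/\alpha^2)$ bits per publisher. In this range it is optimal up to a constant factor, even among protocols with no privacy or security.

**Additive Error.** The following argument is standard. Let $N\ge F/\epsilon$ and $\alpha\le1/30$, and suppose that an $(\epsilon,0)$-computational DP algorithm has expected $\ell_1$ error at most $\alpha n+\beta$. Put $k=\lfloor1/\epsilon\rfloor$. For a uniform $v\in\{0,1\}^F$, take $kv_f$ users of frequency $f$.

Flipping $v_f$ changes $k$ users. By group privacy, the test $\hat\phi_f\ge k/2$ guesses $v_f$ wrongly with probability at least $1/(2e)-\mathrm{negl}(\lambda)$. The average error is therefore at least $Fk/(4e)-\mathrm{negl}(\lambda)$. Since $\alpha n\le Fk/30$, we get $\beta=\Omega(F/\epsilon)$. The same argument with one bucket gives $\Omega(1/\epsilon)$ for reach.

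## 9 Conclusions & Future Work

Under DDH, reach and frequency can be measured with the additive error of a trusted curator and, to leading order, the communication of the best non-private protocol. Privacy holds against malicious coalitions that omit one node.

It remains open to reduce the term $(F/\alpha)\lambda^{O(1)}$ and the publishers' computation to practical levels, and to limit the distortion that a malicious publisher can cause. We have also not shown that two exchanges are necessary.

## A Privacy Proof

### A.1 The Clean Experiment

Fix an adversary, and give it everything that $\mathcal F$ outputs to the nodes. We change the experiment in five steps. Each step changes the acceptance probability negligibly, on every input.

1. Replace the nodes' secure computation by ideal calls to $\mathcal F$, and the adversary by its simulator. This is allowed by sequential composition, since publishers communicate only between calls.
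2. Treat any alteration of a message relayed to or from an honest publisher as detected. The honest node exchanges a fingerprint of each such message with that publisher, and the adversary does not see its key.
3. Let $\mathcal F$ read the selected rows of honest publishers directly from their tables, instead of decrypting and decoding. By step 2, those publishers answered the true queries and their ciphertexts are intact. Their tables are independent of the queries, so PIR correctness applies.
4. Replace the plaintexts of honest publishers by zeros. Their decryption keys are no longer used, so semantic security applies.
5. Use exact discrete Laplace noise.

Call the result the *clean experiment*. In it, honest inputs affect nothing except the merged registers inside $\mathcal F$. We may therefore let different probes use different honest inputs. The clean experiment can be simulated efficiently up to negligible statistical distance.

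### A.2 Privacy of One Probe

Every probe in Algorithm 2 has $t\ge4$, and has either $B=1$ or $t\ge4s$.

**Lemma 1.** *Consider two clean experiments that differ only in whether one probe uses $\mathbf X$ or a neighboring input $\mathbf X'$. Suppose that this probe always has $8/(tB)\le\eta$. Then their acceptance probabilities satisfy $A\le(1+\eta)A'+\mathrm{negl}(\lambda)$.*

*Proof.* Condition on the state at the start of the phase containing the probe, and on the probe's hash key. These have the same distribution in both experiments. They determine $G,B,s,t$, and the group $g^*$ and row $b^*$ containing the user on which the inputs differ. We prove the inequality under this conditioning, with a negligible term that is uniform over conditionings.

Let $A_b$ and $A'_b$ be the acceptance probabilities given $b_{g^*}=b$. Define a third experiment in which the $s$ merged registers of group $g^*$ are replaced by zeros. Let $C_b$ be its acceptance probability given $b_{g^*}=b$.

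Run the three experiments with the same coins, except for the noise of this probe. They are identical until the release, so the corrupted publishers supply the same answers in all three. If the release takes place, the unnoised histograms $S,S',S''$ satisfy
$$S=S'\ \text{ if } b\ne b^*,\qquad\|S-S'\|_1\le2,\qquad\|S'-S''\|_1\le2s.$$
This holds however the corrupted publishers answer, since the experiments differ in at most one, respectively $s$, merged registers. The rest of each experiment is the same function of the noisy histogram and the common coins. Hence
$$A_b=A'_b\ \ (b\ne b^*),\qquad A_{b^*}\le e^{2/t}A'_{b^*},\qquad e^{-2s/t}C_b\le A'_b\le e^{2s/t}C_b.\tag{2}$$
Since $t\ge4$, we have $e^{2/t}-1\le2.6/t$. This settles the case $B=1$.

Now let $t\ge4s$. The third experiment does not need the decoding key of group $g^*$, and it uses $b_{g^*}$ only to generate that group's query. A distinguisher given this query can simulate everything else, including the decoding of all other groups, because their keys are independent. Query privacy gives
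$$|C_b-C_{b^*}|\le\mathrm{negl}(\lambda)\quad\text{for all }b.$$
This bound is uniform, since a worst conditioning and a worst $b$ can be given to the distinguisher as advice. Together with (2), it yields
$$A'_{b^*}\le e^{2s/t}\,\frac1B\sum_bC_b+\mathrm{negl}(\lambda)\le e^{4s/t}A'+\mathrm{negl}(\lambda)\le eA'+\mathrm{negl}(\lambda).$$
Therefore
$$A-A'=\frac{A_{b^*}-A'_{b^*}}B\le\frac{2.6}{tB}A'_{b^*}\le\frac8{tB}A'+\mathrm{negl}(\lambda).$$
Averaging over the conditioning completes the proof. ∎

*Proof of Theorem 5.* In the clean experiment, switch the probes from $\mathbf X$ to $\mathbf X'$ one at a time. Apply Lemma 1 with $\eta=2/B_i$ to sizing level $i$, and with $\eta=\epsilon/2$ to the last probe. The latter choice is valid for every value of $\tilde n$, including one influenced by the adversary.

By (1), the product of the factors $1+\eta$ is at most $e^\epsilon$. There are $O(\log N)$ probes, so the additive terms remain negligible. ∎

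## B Accuracy Proof

### B.1 The Sizing Phase

**Lemma 2.** *If $n\le N$, then $\mathbb E\tilde n=O(n+1/\epsilon)$ and $n\Pr[\tilde n<n]=O(1/\epsilon)$.*

*Proof.* At level $i$, write $G=G_i$ and $L=L_i$. Each of the events $Z_0\ge G/4$ and $Z_0\le-G/4$ has probability at most $e^{-G/16}=e^{-2(i+1)}$.

Suppose that $n\ge6L$. A union bound over sets of $G/4$ selected registers gives
$$\Pr[S_0\ge G/4]\le2^Ge^{-nG/(4L)}\le2^{-G}.$$
So the level fails to be crowded with probability at most $2e^{-2(i+1)}$.

Suppose instead that $L\ge256n$. The event $S_0\le3G/4$ requires at least $G/4$ users to land in selected registers. This has probability at most
$$\binom n{G/4}(G/L)^{G/4}\le(4en/L)^{G/4}\le2^{-G}.$$
So the level is crowded with probability at most $2e^{-2(i+1)}$.

We have $L_i=(i+1)2^iL_0$ and $L_0=O(1/\epsilon)$. Consequently,
$$\mathbb E\tilde n\le24\Big(L_0+256n+\sum_i2L_ie^{-2(i+1)}\Big)=O(n+1/\epsilon).$$

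If $n\le24L_0$, then $\tilde n\ge n$ always. Otherwise let $k$ be the largest index with $6L_k\le n$. Then $k<J$ and $n<6L_{k+1}\le24L_k$. So $\tilde n<n$ only if level $k$ is not crowded, and
$$n\Pr[\tilde n<n]\le48L_ke^{-2(k+1)}=O(1/\epsilon).\qquad∎$$

### B.2 Proof of Theorem 3

Condition on $\tilde n$ and on the rows selected in the last probe. The hash function of that probe is still uniformly random. Write
$$E_1=|\hat n-n|,\qquad E_2=\Big(\sum_{1\le f<F}(\hat\phi_f-\phi_f)^2\Big)^{1/2}.$$

**Noise.** If $B\ge2$, then $B\le16\tilde n/m$. Hence $Bt\le64\tilde n/(Fs)+16/\epsilon$ for every $B$. Since $\sqrt m=s\sqrt F$,
$$B\,\mathbb E|Z_0|=O\!\left(\frac{\tilde n}{\sqrt m}+\frac1\epsilon\right),\qquad B\,\mathbb E\|Z\|_2=O\!\left(\frac{\tilde n}{\sqrt m}+\frac{\sqrt F}\epsilon\right).\tag{3}$$

**Stability of the logarithm.** In $\mathcal R$ we have $\|xy\|_1\le\|x\|_1\|y\|_1$ and $\|xy\|_2\le\|x\|_1\|y\|_2$. For $x,y\in\mathcal K$, factoring $x^k-y^k$ gives $\|x^k-y^k\|_2\le k2^{1-k}\|x-y\|_2$. Summing the series,
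$$\|\log(1+x)-\log(1+y)\|_2\le2\|x-y\|_2.\tag{4}$$
Projection onto $\mathcal K$ does not increase the Euclidean distance to any point of $\mathcal K$. Likewise, $\ln$ is 2-Lipschitz on $[1/2,1]$, and clipping does not increase the distance to any point of that interval.

**The case $\tilde n\ge n$.** Here $L\ge8n$. Each user lands in a given register independently with probability $1/L$. Therefore $\mathbb ES=mP$, where
$$P=\prod_{u:f_u>0}\Big(1+\frac{z^{f_u}-1}L\Big)\in\mathcal R .$$
We have $\|P-1\|_1\le2(1-P_0)\le2n/L\le1/4$. In particular, $P-1\in\mathcal K$ and $P_0\in[1/2,1]$.

Since $(1+2/L)^n\le e^{1/4}<2$, the relevant series converge absolutely, and $\log P$ is the sum of the logarithms of the factors. For $y\in\mathcal K$ we have $\|\log(1+y)-y\|_1\le\|y\|_1^2$. It follows that
$$\Big\|L\log P-\Big(\sum_{1\le f<F}\phi_fz^f-n\Big)\Big\|_1\le\frac{4n}L\le\frac12 .$$
The constant coefficient of $\log P$ is $\ln P_0$. By (4) and $L=mB$,
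$$E_1\le2B|\tilde S_0-mP_0|+\tfrac12,\qquad E_2\le2B\|\tilde S-mP\|_2+\tfrac12.\tag{5}$$

Let $S^{(u)}$ be the histogram after the hash value of $u$ is redrawn. The Efron–Stein inequality, applied to each coordinate, gives
$$\mathbb E\|S-mP\|_2^2\le\frac12\sum_{u:f_u>0}\mathbb E\|S-S^{(u)}\|_2^2 .$$
At most two registers change, so $\|S-S^{(u)}\|_2^2\le8$. We bound the probability of a change in two cases.

- If $B\ge2$, the histogram changes only when one of the two hash values is a selected register. This has probability at most $2/B$, so $B^2\,\mathbb E\|S-mP\|_2^2\le8nB\le128n\tilde n/m$.
- If $B=1$, all registers are selected. The histogram changes only when $u$ collides with another user under one of the two hash values. This has probability at most $2n/m$, so $\mathbb E\|S-mP\|_2^2\le8n^2/m$.

In both cases,
$$B\,\mathbb E\|S-mP\|_2\le12\tilde n/\sqrt m.\tag{6}$$

**The case $\tilde n<n$.** Let $e_0=(1,0,\dots,0)$. Applying (4) with $y=0$, and the corresponding bound for $\ln$, gives
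$$E_1\le n+2B|\tilde S_0-m|,\qquad E_2\le n+2B\|\tilde S-me_0\|_2 .$$
The quantity $\|S-me_0\|_1$ is at most twice the number of users in selected registers, and that number has mean $n/B$. Thus
$$\mathbb EE_1\le5n+2B\,\mathbb E|Z_0|,\qquad\mathbb EE_2\le5n+2B\,\mathbb E\|Z\|_2.\tag{7}$$

**Conclusion.** Combine (3) and (5)–(7), average over $\tilde n$, and apply Lemma 2. This proves the first two bounds of the theorem. The third follows from $\|\hat\phi-\phi\|_1\le E_1+2\sqrt F\,E_2$. ∎

## C Lower Bound Proof

Information is measured in nats, and $D$ denotes relative entropy. Let $M$ be the largest even integer at most $F/2+1$. Then
$$\max\{2,F/4\}\le M\le F,\qquad 2M-2\le F.$$

### C.1 The Hard Distributions

For $\theta:\mathbb Z_M\to\{\pm1\}$, write $\hat\theta(\xi)=\frac1M\sum_v\theta(v)e^{-2\pi i\xi v/M}$. Call $\theta$ *flat* if $\sum_v\theta(v)=0$ and
$$\max_\xi|\hat\theta(\xi)|^2\le\sigma^2:=8\ln(8M)/M.$$

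**Lemma 3.** *There is a set $\Theta$ of flat functions, any two of which differ in at least $M/4$ places, with $|\Theta|\ge2$ and $\ln|\Theta|\ge M/32$.*

*Proof.* Choose $\theta$ uniformly subject to $\theta(v+M/2)=-\theta(v)$. Each $\hat\theta(\xi)$ is a sum of $M/2$ independent signs with coefficients of modulus at most $2/M$. By Hoeffding's inequality, its real part exceeds $\sigma/\sqrt2$ in absolute value with probability at most $1/(4M)$. The same holds for its imaginary part. So at least half of these functions are flat.

Also by Hoeffding's inequality, at most a fraction $e^{-M/16}$ of them differ from a given one in fewer than $M/4$ places. Greedy selection therefore gives a valid set of size at least $e^{M/16}/2$. A flat pair $\{\theta,-\theta\}$ is also valid. The larger of the two sets has $\ln|\Theta|\ge\max\{\ln2,\,M/16-\ln2\}\ge M/32$. ∎

For flat $\theta$ and $0<\gamma\le1/2$, define
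$$P_\theta(x,y)=\frac{1+\gamma\theta(x+y)}{M^2},\qquad x,y\in\mathbb Z_M.$$
Both marginals equal the uniform distribution $U$. The sum $x+y$ has distribution $q_\theta=(1+\gamma\theta)/M$.

### C.2 A Data Processing Inequality

**Lemma 4.** *Let $(X,Y)\sim P_\theta$ with $\theta$ flat. Let $W$ be a finite random variable such that each $\Pr[W=\omega\mid X=x,Y=y]$ is a nonnegative function of $x$ times a nonnegative function of $y$. Then, for an absolute constant $C$,*
$$I(X;Y)-I(X;Y\mid W)\le\frac{C\gamma^2}{\ln M}\,I(X,Y;W).$$

*Proof.* Given $W=\omega$, the pair $(X,Y)$ has a distribution of the form
$$Q(x,y)=\mu(x)\nu(y)\,\frac{1+\gamma\theta(x+y)}\zeta,$$
where $\mu$ and $\nu$ are probability distributions. Define
$$a(x)=\sum_y\nu(y)\theta(x+y),\qquad b(y)=\sum_x\mu(x)\theta(x+y),\qquad V=\mathbb E_\mu a^2+\mathbb E_\nu b^2.$$
Then $\zeta=1+\gamma\,\mathbb E_\mu a\in[1/2,3/2]$. All these objects depend on $\omega$. Put $D_\mu=D(\mu\|U)$ and $D_\nu=D(\nu\|U)$, and let $\psi(v)=v\ln v-v+1\ge0$.

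*Step 1: the left side is at most $6\gamma^2\,\mathbb E_WV$.* We have $I(X;Y)=\mathbb E\ln(1+\gamma\theta(X+Y))$, and
$$I(X;Y\mid W=\omega)=\mathbb E_Q\ln(1+\gamma\theta(X+Y))-\ln\zeta-D(Q_X\|\mu)-D(Q_Y\|\nu).$$
So the left side equals $\mathbb E_W[\ln\zeta+D(Q_X\|\mu)+D(Q_Y\|\nu)]$.

Since $Q_X/\mu=(1+\gamma a)/\zeta$, the $\chi^2$ bound on relative entropy gives
$$D(Q_X\|\mu)\le\gamma^2\,\mathrm{Var}_\mu(a)/\zeta^2\le4\gamma^2\,\mathbb E_\mu a^2.$$
The same holds for $Q_Y$ with $\nu$ and $b$.

Next, $1/\zeta=\mathbb E_Q[1/(1+\gamma\theta(X+Y))]$. Averaging over $W$ turns $Q$ into $P_\theta$, so $\mathbb E_W[1/\zeta]=1$. Therefore
$$\mathbb E_W\ln\zeta\le\mathbb E_W[\zeta-1]=\mathbb E_W\frac{(\zeta-1)^2}\zeta\le2\gamma^2\,\mathbb E_WV.$$

*Step 2: $V=O((D_\mu+D_\nu)/\ln M)$.* Let $T=e^2M^{1/4}$. For $v>T$ we have $\psi(v)\ge\frac12v\ln v$, and hence $v\le8\psi(v)/\ln M$. For $0\le v\le T$, the bound $\psi''\ge1/T$ gives $(v-1)^2\le2T\psi(v)$.

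Write $\nu=\nu_1+\nu_2$ with $\nu_1=\min\{\nu,T/M\}$, and split $\mu$ in the same way. We have $D_\nu=\frac1M\sum_y\psi(M\nu(y))$, and $\psi$ increases on $[1,\infty)$. Thus
$$\|\nu_2\|_1\le\frac{8D_\nu}{\ln M},\qquad\frac1M\sum_y(M\nu_1(y)-1)^2\le2TD_\nu,$$
and likewise for $\mu$.

Split $a=a_1+a_2$ according to $\nu=\nu_1+\nu_2$. Then $|a_2|\le\|\nu_2\|_1\le1$. Since $\theta$ sums to zero,
$$a_1(x)=\frac1M\sum_y(M\nu_1(y)-1)\,\theta(x+y).$$
Parseval's identity now gives $\frac1M\sum_xa_1(x)^2\le2T\sigma^2D_\nu$. Using $|a|\le1$ and $\mu_1\le T/M$,
$$\mathbb E_\mu a^2\le\|\mu_2\|_1+2\sum_x\mu_1(x)\big(a_1(x)^2+a_2(x)^2\big)\le\|\mu_2\|_1+4T^2\sigma^2D_\nu+2\|\nu_2\|_1.$$
Finally, $T^2\sigma^2=8e^4\ln(8M)/\sqrt M=O(1/\ln M)$. The bound for $\mathbb E_\nu b^2$ is symmetric.

*Step 3: $D_\mu+D_\nu\le3D(Q\|P_\theta)$.* This is the perturbation argument of Holley and Stroock [16]. Let $\rho(x,y)=M^2\mu(x)\nu(y)$, so that $Q=P_\theta\,\rho/\zeta$. Since $P_\theta\ge\frac12(U\times U)$,
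$$D(Q\|P_\theta)=\mathbb E_{P_\theta}\psi(\rho/\zeta)\ge\frac12\mathbb E_{U\times U}\psi(\rho/\zeta)=\frac{D_\mu+D_\nu+\zeta-1-\ln\zeta}{2\zeta}\ge\frac{D_\mu+D_\nu}3.$$

The lemma follows from the three steps and $\mathbb E_WD(Q\|P_\theta)=I(X,Y;W)$. ∎

The next lemma passes to many coordinates, following the approach of [15, 23]. Now $X=(X_u)_{u\le N}$ and $Y=(Y_u)_{u\le N}$. Under $P^\theta$, the pairs $(X_u,Y_u)$ are independent with distribution $P_\theta$. Under $P^0$, all entries are independent and uniform.

**Lemma 5.** *Suppose that $\kappa:=C\gamma^2/\ln M\le1/2$. Let $\Pi$ be the transcript of a deterministic protocol of at most $K$ bits between a holder of $X$ and a holder of $Y$. Then, for flat $\theta$,*
$$D(P^\theta_{\Pi Y}\|P^0_{\Pi Y})\le4\kappa K.$$

*Proof.* All mutual informations are taken under $P^\theta$. The inputs that give a fixed transcript form a rectangle. So under $P^0$, the distribution of $X$ given $(\Pi,Y)$ depends only on $\Pi$. The chain rule gives
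$$I(X;Y)=D(P^\theta_{\Pi Y}\|P^0_{\Pi Y})+\mathbb E\,D(P^\theta_{X|\Pi Y}\|P^0_{X|\Pi})\ge D(P^\theta_{\Pi Y}\|P^0_{\Pi Y})+I(X;Y\mid\Pi).$$

Let $W_u=(\Pi,X_{<u},Y_{>u})$ and $\Delta_u=I(X_u;Y_u)-I(X_u;Y_u\mid W_u)$. Applying the chain rule in both arguments,
$$I(X;Y\mid\Pi)=\sum_{u,v}I(X_u;Y_v\mid\Pi,X_{<u},Y_{>v})\ge\sum_uI(X_u;Y_u\mid W_u).$$
Hence $D(P^\theta_{\Pi Y}\|P^0_{\Pi Y})\le\sum_u\Delta_u$.

Fix a value of $W_u$ whose transcript has rectangle $\mathcal X\times\mathcal Y$. Its probability given $(X_u,Y_u)=(x,y)$ is
$$\Big(\sum_{x_{>u}}\mathbf 1_{\mathcal X}(x_{<u},x,x_{>u})\prod_{v>u}P_\theta(x_v,y_v)\Big)\Big(\sum_{y_{<u}}\mathbf 1_{\mathcal Y}(y_{<u},y,y_{>u})\prod_{v<u}P_\theta(x_v,y_v)\Big).$$
This is a function of $x$ times a function of $y$, so Lemma 4 applies to $W_u$.

Put $R_u=I(X_u;W_u\mid Y_u)+I(Y_u;W_u\mid X_u)$. The chain rule gives $I(X_u,Y_u;W_u)=R_u+\Delta_u$. Thus $\Delta_u\le\kappa(R_u+\Delta_u)$, and so $\Delta_u\le2\kappa R_u$.

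By the independence of the pairs,
$$I(X_u;W_u\mid Y_u)=I(X_u;\Pi\mid X_{<u},Y_{\ge u})\le I(X_u;\Pi\mid X_{<u},Y).$$
These terms sum to at most $I(X;\Pi\mid Y)\le K$. Symmetrically, the terms $I(Y_u;W_u\mid X_u)$ sum to at most $K$. Therefore $\sum_u\Delta_u\le4\kappa K$. ∎

### C.3 Proof of Theorem 2

Set $\gamma=120\alpha$, and take $c$ small enough that $\gamma\le1/2$ and $\kappa\le1/2$. Fix a publisher that sends and receives at most $K$ bits, and regard all other parties as one.

Draw $\theta$ uniformly from $\Theta$, and then draw $(X,Y)\sim P^\theta$. View the entries as counts in $\{0,\dots,M-1\}$ for $N$ users. Give $X$ to the fixed publisher and $Y$ to another publisher, and leave the other inputs empty. Every frequency is at most $2M-2\le F$.

Estimate the number of users of frequency zero by $N-\sum_f\hat\phi_f$. Reduce frequencies modulo $M$ and divide the counts by $N$, obtaining $\hat q$. Its expected $\ell_1$ distance from the empirical distribution of $X_u+Y_u \bmod M$ is at most $2\alpha$. That empirical distribution has expected distance at most $\sqrt{M/N}\le\alpha$ from $q_\theta$. Hence
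$$\mathbb E\|\hat q-q_\theta\|_1\le3\alpha.$$

Distinct members of $\Theta$ satisfy $\|q_\theta-q_{\theta'}\|_1\ge\gamma/2$. By Markov's inequality, choosing the closest $q_\theta$ recovers $\theta$ with error probability at most $12\alpha/\gamma=0.1$. Fix all the coins of the protocol so that this remains true. The guess is then a function of $(\Pi,Y)$.

The binary entropy of $0.1$ is less than $\frac12\ln2$. Fano's inequality and Lemma 3 therefore give
$$I(\theta;\Pi,Y)\ge0.9\ln|\Theta|-\tfrac12\ln2\ge0.4\ln|\Theta|\ge M/80.$$
On the other hand, Lemma 5 gives
$$I(\theta;\Pi,Y)\le\mathbb E_\theta D(P^\theta_{\Pi Y}\|P^0_{\Pi Y})\le\frac{4C\gamma^2K}{\ln M}.$$
Thus $K\ge M\ln M/(320C\gamma^2)=\Omega(F\log F/\alpha^2)$. ∎

## D Security Proof

*Proof of Theorem 4.* The simulator receives the coalition's inputs and the output of $\mathcal M$, which determines all probe parameters. It generates fresh encryption keys and, for every group, a PIR query for row 1. It computes the messages of corrupted publishers as the protocol prescribes, and lets honest publishers encrypt zeros. It computes all fingerprints as prescribed. Finally, it runs the simulator of the nodes' secure computation on these values and the given noisy histograms.

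We compare this with the real execution, jointly with the output. Apply the five changes of Appendix A.1, using the honest-but-curious simulator in the first. Since the corrupted publishers now follow the protocol, PIR correctness lets $\mathcal F$ read their selected rows directly as well.

At this point the output is distributed as that of $\mathcal M$, and no decoding key is used. By query privacy, we may replace the queries one at a time by queries for row 1, while $\mathcal F$ continues to read the rows $b_g$. There are polynomially many queries, so the result is indistinguishable from the real execution. It is exactly the simulated view together with the output of $\mathcal M$. ∎
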